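# The Limits of Sound and Faithful Rule Extraction from Neural-LP

Claude

*Autonomous unpublished manuscript*

## Abstract

The predictions of Neural-LP models are commonly explained using Datalog rules. It is known that some models have no *faithful* (i.e., sound and complete) Datalog program, which leaves sound programs as the natural fallback. In this paper, we show that there need not even be a best sound program. For a fixed model of depth two, every sound program, recursive or not, misses a prediction that a single sound rule derives, and recognising the predictions derived by sound rules is coNP-complete. The same holds, on a suitable interval of thresholds, for *every* model of depth three with positive weights and at least eight predicates. We also determine what can be extracted, for weights of arbitrary sign. Every model has a computable least complete program, and the predictions derived by sound rules form the complement of a finite union of constraint satisfaction problems. Consequently, one can decide whether a model has a faithful program or a best sound program, and compute either one when it exists. For nonnegative models, we give an exact criterion for the existence of a faithful program and show that checking it is coNP-complete.

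## 1 Introduction

Datalog rules offer a readable account of how new facts follow from known ones. *Rule learning* systems obtain such rules by first training a numerical model and then translating it into a program. In Neural-LP (Yang, Yang, and Cohen 2017), the model predicts a fact $R(a,b)$ if the total weight of the walks from $a$ to $b$ exceeds a threshold. A program is *sound* for the model if it derives only predicted facts, *complete* if it derives all of them, and *faithful* if it does both.

*Limits of extraction* were first studied by Tena Cucala, Cuenca Grau, and Motik (2022). Their Theorem 2 exhibits a nonnegative Neural-LP model of depth two with no faithful program. They also show how to extract a sound program from any nonnegative model, and they obtain faithfulness for a modified model in which maxima replace sums.

*Richer rule languages* provide another remedy. Wang et al. (2024) extract faithful rules from the related DRUM model by allowing inequalities and disjunctions in rule bodies, and they identify restricted models for which simpler rules suffice. Rules with inequalities also capture several classes of monotonic graph neural networks (Tena Cucala et al. 2023; Morris, Tena Cucala, and Cuenca Grau 2025). These results rely on nonnegative weights.

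Both remedies change either the model or the language, so two questions about Neural-LP and standard Datalog remain. Which models have a faithful program? When there is none, is there at least a best sound or a best complete one? We answer both questions.

After fixing definitions in Section 2, we develop tools for reasoning about walk counts in Section 3. These make no assumption about the signs of the weights.

In Section 4, we show that each model has a computable least complete program and that soundness of rules is decidable. This yields a procedure that returns a faithful program whenever one exists and reports failure otherwise (Theorem 1). For nonnegative models, we give an exact criterion and determine its complexity (Theorem 2).

In Section 5, we characterise the predictions that sound rules can derive, and we show that the existence of a best sound program is decidable (Theorem 3). We then prove our main result (Theorem 4), which strengthens the impossibility theorem of Tena Cucala, Cuenca Grau, and Motik in two respects. First, it excludes a best sound program, even a recursive one, rather than just a faithful program. Second, it applies to all positive weights of depth three over at least eight predicates, for a suitable interval of thresholds. Over sufficiently large signatures, it also applies to every greater depth.

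## 2 Background

We now introduce the definitions and the published results that we use.

**Datalog.** We fix binary predicates $R_1,\dots,R_\delta$. A *dataset* is a finite set of facts over these predicates. A *rule* has the form $H \leftarrow B_1\wedge\dots\wedge B_n$, where $n\ge0$ and $H$ and the $B_i$ are atoms without constants. A *program* $\mathcal R$ is a finite set of rules, and $T_{\mathcal R}(D)$ is the set of facts obtained by applying them once to $D$. Rules may be unsafe, and all variables range over the constants of $D$.

A *recursive program* for $R_h$ may also use auxiliary predicates of any arity, and only these occur in its heads. It derives $R_h(a,b)$ on $D$ if a distinguished auxiliary predicate holds of $(a,b)$ in the least fixpoint.

**Structures and Walks.** A *structure* $X$ consists of a finite set of elements, a set of facts over them, and two elements $a$ and $b$ called *marks*, which may coincide. We write $X\to Y$ if there is a homomorphism from $X$ to $Y$, that is, a map preserving the facts and each of the two marks. A *pointed dataset* $(D,a,b)$ is a structure whose elements are the constants of $D$.

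The rule $r_{h,X}$ has the elements of $X$ as variables, the facts of $X$ as body, and $R_h(a,b)$ as head. Every rule has this form, and $r_{h,X}$ derives $R_h(a,b)$ on $D$ if and only if $X\to(D,a,b)$. Facts derived by programs, recursive or not, are preserved under homomorphisms.

A *walk* from $e_0$ to $e_n$ is a sequence of facts $S_1(e_0,e_1),\dots,S_n(e_{n-1},e_n)$, and its *label* is the word $S_1\cdots S_n$. Each element has one empty walk to itself. We write $\#^X_w(s,t)$ for the number of walks in $X$ from $s$ to $t$ with label $w$.

**Neural-LP.** A model $\mathcal M=(\mathbf A,\mathbf B,\beta)$ of depth $L$ consists of real tensors of dimensions $\delta\times\delta\times L$ and $\delta\times(L+1)\times(L+1)$, and a real threshold. For each $h\in\{1,\dots,\delta\}$, the *weight* of a word is

$$f_h(R_{k_n}\cdots R_{k_1})=\sum_{0=\ell_0<\dots<\ell_n\le L} b_{h,L+1,\ell_n+1}\prod_{i=1}^n a_{h,k_i,\ell_i}\, b_{h,\ell_i,\ell_{i-1}+1}, \tag{1}$$

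which is zero for $n>L$. The *score* of a structure is

$$\mathrm{sc}_h(X)=\sum_w f_h(w)\cdot\#^X_w(a,b). \tag{2}$$

Structure $X$ is *accepted* if $\mathrm{sc}_h(X)>\beta$, and *rejected* otherwise; we omit $h$ when it is fixed. The set $T_{\mathcal M}(D)$ contains $R_h(a,b)$ if and only if $(D,a,b)$ is accepted for $h$. This agrees with the original recurrent definition by Proposition 1 of Tena Cucala, Cuenca Grau, and Motik (2022).

Following that paper, we call $\mathcal M$ *regular* if $\beta$ and all tensor elements are nonnegative. We call the tensors *positive* if all elements occurring in (1) are positive, as is the case when they are computed by softmax. Statements about algorithms assume rational parameters.

Program $\mathcal R$ is *sound* for $\mathcal M$ if $T_{\mathcal R}(D)\subseteq T_{\mathcal M}(D)$ for all $D$, *complete* if the reverse inclusion always holds, and *faithful* if it is both. Soundness of rules and of recursive programs is defined analogously.

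Excluding constants does not affect the existence of faithful programs. Indeed, on a dataset that shares no constants with a faithful program, only the constant-free rules can fire. By renaming, these rules alone are faithful.

**Known Results.** We use the following four results.

- **(K1)** For a finite set $\mathcal H$ of pointed datasets, consider the query returning all $(a,b)$ such that $(D,a,b)$ maps to no member of $\mathcal H$. It is decidable whether this query is first-order definable, and whether it is definable by a recursive program. The query is expressible in monadic disjunctive Datalog, where containment is decidable (Bienvenu et al. 2014). A query in that language is first-order definable if and only if it is a union of conjunctive queries (Rossman 2008; Feier, Kuusisto, and Lutz 2019, Proposition 4.1).
- **(K2)** For each finite relational structure, deciding whether an input maps homomorphically to it is in P or NP-complete (Bulatov 2017; Zhuk 2020).
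- **(K3)** Graph 3-colourability is not definable in finite-variable infinitary logic (Dawar 1998). In particular, no recursive Datalog program defines its complement.
- **(K4)** For each $n$ there is an $m$ such that each $m\times m\times m$ array of distinct reals has an $n\times n\times n$ subarray in which, for each direction, all lines are increasing or all are decreasing (Fishburn and Graham 1993).

## 3 Analysing Walk Counts

In this section we fix a model and an index $h$. In Section 3.1 we isolate the information that determines a score. In Section 3.2 we decide whether extending a structure can take its score to a given side of the threshold. In Section 3.3 we compress structures to bounded size.

### 3.1 Segments and Profiles

**Definition 1.** *A* type *is a triple $(s,w,t)$ where $s$ and $t$ are marks and $1\le|w|\le L$; it is* long *if $|w|\ge2$. A walk has this type if it leads from $s$ to $t$ and has label $w$. A* segment *is a nonempty walk between marks that has no mark in its interior. The* profile *of a structure records whether its marks coincide and how many segments of each type it has.*

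A walk between marks splits uniquely into segments, so structures with the same profile have the same score.

To *attach a path* of a long type $(s,w,t)$, we add $|w|-1$ fresh elements and $|w|$ facts that form a walk of this type through them. This increases the corresponding segment count by one and leaves the rest of the profile unchanged. For a vector $\mathbf y$ of natural numbers indexed by long types, $X[\mathbf y]$ is obtained by attaching $y_\tau$ paths of each type $\tau$ to $X$. If $X$ already has a walk of type $\tau$ whenever $y_\tau>0$, then $X[\mathbf y]\to X$.

Adding one fact that connects an element to a fresh element, in either direction, does not change the profile. We can thus *pad* any structure to a pointed dataset with the same score.

**Proposition 1.** *Rule $r_{h,X}$ is sound if and only if $X$ maps to no rejected structure. Moreover, some sound rule derives $R_h(a,b)$ on $D$ if and only if $(D,a,b)$ maps to no rejected structure.*

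*Proof.* By definition, $r_{h,X}$ is unsound exactly when $X$ maps to a rejected pointed dataset, and padding extends this to arbitrary structures. If $r_{h,X}$ is sound and $X\to(D,a,b)$, then $(D,a,b)$ maps to no rejected structure, by composition. For the converse, take the rule $r_{h,(D,a,b)}$. □

### 3.2 Extending a Structure

For monotonic models, soundness can be checked by trying all ways of identifying the variables of a rule (see, e.g., Morris, Tena Cucala, and Cuenca Grau 2025). With negative weights, we must also consider arbitrarily large extensions of the body. The score of $X[\mathbf y]$ is a polynomial in $\mathbf y$, and polynomial inequalities over the natural numbers are undecidable in general. We next show that the ones we need are decidable.

A set $\Theta$ of long types is *closed* for $X$ if, after attaching one path of each type in $\Theta$ to $X$, every walk of a long type has its type in $\Theta$. The set of all long types is always closed.

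**Proposition 2.** *Given a model, a structure $X$, and a set $\Theta$ closed for $X$, one can decide whether $X[\mathbf y]$ is rejected for some $\mathbf y\in\mathbb N^\Theta$, and whether it is accepted for some $\mathbf y\in\mathbb N^\Theta$.*

*Proof.* We show how to decide whether $\mathrm{sc}(X[\mathbf y])\le\beta$ has a solution, and whether $\mathrm{sc}(X[\mathbf y])<\beta$ has one, for arbitrary rational weights $f$ on words of length at most $L$. The question about acceptance follows by negating $f$ and $\beta$.

A walk between marks that enters an attached path must traverse all of it. Call a walk *fresh* if it begins and ends by traversing an attached path; the two traversals may be the same. Let $z_\tau(\mathbf y)$ be the number of fresh walks of type $\tau$ in $X[\mathbf y]$. By closure, each fresh walk of length at most $L$ has its type in $\Theta$. A fresh walk is determined by a sequence of path types, connecting walks in $X$, and a choice of one copy for each path. Hence $z_\tau$ is a polynomial with nonnegative integer coefficients.

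A walk from $a$ to $b$ that leaves $X$ factors uniquely into a walk in $X$, a fresh walk, and a walk in $X$. Therefore,

$$\mathrm{sc}(X[\mathbf y])=\mathrm{sc}(X)+\sum_{\tau\in\Theta}g_\tau\, z_\tau(\mathbf y), \tag{3}$$

where the computable coefficients are

$$g_{(s,w,t)}=\sum_{u,v}\#^X_u(a,s)\cdot f(uwv)\cdot\#^X_v(t,b).$$

A *power* of $\tau=(s,w,t)\in\Theta$ is a type $\tau'=(s,wv_1w\cdots v_{k-1}w,t)$ where $k\ge2$ and each $v_i$ labels a possibly empty walk from $t$ to $s$ in $X$. Closure ensures $\tau'\in\Theta$. Joining any $k$ fresh walks of type $\tau$ by fixed walks labelled $v_1,\dots,v_{k-1}$ shows that

$$z_{\tau'}(\mathbf y)\ge z_\tau(\mathbf y)^k\ge z_\tau(\mathbf y)^2. \tag{4}$$

We now distinguish two cases, and we can check effectively which one applies.

*Case 1: some $\tau$ with $g_\tau<0$ has no power with a positive coefficient.* Attach $n$ paths of type $\tau$ and no others. Each fresh walk of length at most $L$ is then one of these paths, or its type is a power of $\tau$. By (3), the score is at most $\mathrm{sc}(X)+n g_\tau$. Both inequalities thus hold for large $n$.

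*Case 2: each $\tau$ with $g_\tau<0$ has a power with a positive coefficient.* If all coefficients vanish, the score is constant. Otherwise, let $c$ be the least positive coefficient, let $C$ be the sum of the absolute values of the negative ones, and let $Z=\max\{z_\tau(\mathbf y)\mid g_\tau>0\}$. By (4), $z_\tau(\mathbf y)\le\sqrt Z$ whenever $g_\tau<0$, so

$$\mathrm{sc}(X[\mathbf y])\ge \mathrm{sc}(X)+cZ-C\sqrt Z.$$

Compute an integer $Z_0\ge1$ such that the right-hand side exceeds $\beta$ for all $Z>Z_0$. If $\mathrm{sc}(X[\mathbf y])\le\beta$, then $z_\tau(\mathbf y)\le Z_0$ for every $\tau$ with $g_\tau\neq0$. Each monomial of such a $z_\tau$ therefore either contains a variable of value zero or contains only variables of value at most $Z_0$. Replacing each $y_\tau$ with $\min(y_\tau,Z_0)$ changes none of these monomials, and so preserves the score. It thus suffices to search $\{0,\dots,Z_0\}^\Theta$. □

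Intuitively, a negative contribution either can be repeated without limit, or is eventually outweighed by walks that use it at least twice.

### 3.3 Compressing a Structure

The next proof merges elements that have the same incoming and outgoing words, a standard device in automata theory (see Lombardy and Sakarovitch 2008). Merging alone changes walk counts, so we preserve the small counts and restore the large ones afterwards.

**Proposition 3.** *There is a number $\kappa$, computable from $\delta$ and $L$, with the following property. For each structure $X$, there are a structure $Y$ with at most $\kappa$ elements and a vector $\mathbf y$ such that $X\to Y$ and $Y[\mathbf y]$ has the same profile as $X$.*

*Proof.* Let $n=4(\delta+\dots+\delta^L)$, which bounds the number of types. Define

$$m(k)=2+nLk+4^n,\qquad k_0=1,\qquad k_{i+1}=m(k_i)^L,\qquad \kappa=m(k_n).$$

For some $i\in\{0,\dots,n\}$, no segment count of $X$ lies in the interval $(k_i,k_{i+1}]$. Call a type *small* if its count is at most $k_i$, and *large* otherwise. Types of length one are small. Call an element *protected* if it is a mark or lies on a segment of a small type. There are at most $2+nLk_i$ protected elements.

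For an unmarked element $e$, let $\mathrm{In}(e)$ contain each pair $(s,u)$ with $1\le|u|\le L$ such that a walk labelled $u$ leads from the mark $s$ to $e$ without visiting a mark again. Define $\mathrm{Out}(e)$ symmetrically, using walks from $e$ to a mark. Let $Y$ be the quotient of $X$ that merges unprotected elements with equal sets $\mathrm{In}$ and equal sets $\mathrm{Out}$. Then $X\to Y$, and $Y$ has at most $m(k_i)\le\kappa$ elements.

Suppose that a walk in $Y$ with label $u$, $1\le|u|\le L$, leads from a mark $s$ to the class of $e$ without visiting a mark again. We show $(s,u)\in\mathrm{In}(e)$ by induction on $|u|$. Write $u=u'R$. The last fact of the walk comes from a fact $R(e',e'')$ of $X$ with $e''$ in the class of $e$. Either $u'$ is empty and $e'=s$, or $(s,u')\in\mathrm{In}(e')$ by the induction hypothesis. In both cases, $(s,u)\in\mathrm{In}(e'')=\mathrm{In}(e)$. The same argument applies to $\mathrm{Out}$.

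Consequently, if a segment of some type passes through the class of an unmarked $e$ in $Y$, then a segment of that type passes through $e$ in $X$. Segments of small types in $Y$ thus visit only protected elements. Structures $X$ and $Y$ have the same facts on these elements, so their counts agree on all small types.

A large type has at most $m(k_i)^L=k_{i+1}$ segments in $Y$, and more than $k_{i+1}$ in $X$. Large types are long, so attaching paths makes up each difference. □

## 4 Deciding Faithfulness of Rule Extraction

A complete program $\mathcal R$ is *least* if $T_{\mathcal R}(D)\subseteq T_{\mathcal R'}(D)$ for each complete program $\mathcal R'$ and each dataset $D$. We show that such a program always exists, so there is only one candidate to test for faithfulness.

**Theorem 1.** *Let $\mathcal M$ be a Neural-LP model with parameters of arbitrary sign.*

1. *There is a least complete program $\mathcal C_{\mathcal M}$, and it is computable from $\mathcal M$.*
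2. *It is decidable, given $\mathcal M$ and a rule, whether the rule is sound for $\mathcal M$.*
3. *Model $\mathcal M$ has a faithful program if and only if $\mathcal C_{\mathcal M}$ is sound. Hence one can decide whether a faithful program exists, and compute one if so.*

*Proof of Claim 1.* A *bouquet* is obtained from a structure whose only elements are its marks by attaching at most one path of each long type. There are finitely many bouquets up to isomorphism. For a bouquet $X$, let $\Theta_X$ be the set of long types of walks in $X$. Then $X[\mathbf y]\to X$ for all $\mathbf y\in\mathbb N^{\Theta_X}$, so $\Theta_X$ is closed for $X$.

Let $\mathcal C_{\mathcal M}$ contain $r_{h,X}$ for each $h$ and each bouquet $X$ such that $X[\mathbf y]$ is accepted for some $\mathbf y\in\mathbb N^{\Theta_X}$. This program is computable by Proposition 2.

To prove completeness, let $(D,a,b)$ be accepted. Let $X$ be the bouquet that has the facts of $D$ between the marks and one path for each long type with a segment in $D$. Then $X\to(D,a,b)$. Attaching further copies of these paths gives a structure with the profile of $(D,a,b)$, which is therefore accepted. Hence $r_{h,X}$ belongs to $\mathcal C_{\mathcal M}$ and derives $R_h(a,b)$.

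To prove that the program is least, suppose that $r_{h,X}\in\mathcal C_{\mathcal M}$ derives $R_h(a,b)$ on $D$. Then some accepted $X[\mathbf y]$ has a homomorphism $\mu$ to $(D,a,b)$. For each mark $e$ that occurs in no fact of $X[\mathbf y]$, choose a fact of $D$ containing $\mu(e)$, and add a copy with $e$ in that position and a fresh element in the other. The result is an accepted pointed dataset that maps to $(D,a,b)$. Each complete program derives $R_h$ on its marks, and hence derives $R_h(a,b)$ on $D$. □

*Proof of Claim 2.* We show that $r_{h,X}$ is unsound if and only if there is a structure $Y$, with no more elements than $X$, such that $X\to Y$ and some $Y[\mathbf y]$ is rejected. This condition is decidable by Proposition 2, applied to the set of all long types.

The condition is sufficient by Proposition 1. Conversely, let $X$ map to a rejected structure $X'$, and let $Y$ be the substructure of $X'$ induced by the image. Then $Y$ has all facts of $X'$ between the marks, and each segment of $Y$ is a segment of $X'$. Some $Y[\mathbf y]$ thus has the profile of $X'$ and is rejected. □

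*Proof of Claim 3.* If $\mathcal C_{\mathcal M}$ is sound, it is faithful. If some $\mathcal R$ is faithful, then $T_{\mathcal C_{\mathcal M}}(D)\subseteq T_{\mathcal R}(D)=T_{\mathcal M}(D)$ for all $D$, so $\mathcal C_{\mathcal M}$ is sound. □

The use of bouquets parallels a theorem of ten Cate et al. (2024): if a property is determined by homomorphism counts from finitely many structures and is invariant under homomorphic equivalence, then finitely many existence tests determine it. Theorem 1 additionally provides an algorithm for checking the relevant invariance. For regular models, the check takes an explicit form.

**Theorem 2.** *A regular model has a faithful program if and only if there are no index $h$ and word $w$ with $|w|\ge2$ and $0<f_h(w)\le\beta$. Deciding this property is coNP-complete, even for $\delta=2$.*

*Proof.* Suppose that such $h$ and $w$ exist. We use the folding argument of Tena Cucala, Cuenca Grau, and Motik (2022). Let $X_n$ consist of $n$ paths labelled $w$ between distinct marks, so that its score is $n f_h(w)$. For large $n$, the accepted $X_n$ maps to the rejected $X_1$, so no program is faithful.

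Suppose now that they do not exist, and let $X\to Y$ with $X$ accepted. If $X$ has a walk from $a$ to $b$ with length at least two and positive weight, then this weight exceeds $\beta$, so $Y$ is accepted. Otherwise, only words of length at most one contribute to the score of $X$. Their counts are zero or one and cannot decrease under a homomorphism, so $Y$ is again accepted. The bouquet of each rule of $\mathcal C_{\mathcal M}$ receives a homomorphism from an accepted structure, so $\mathcal C_{\mathcal M}$ is sound by Proposition 1.

For membership in coNP, guess $h$ and $w$ and evaluate (1) by dynamic programming.

For hardness, take a CNF formula with $n\ge2$ variables and $m$ clauses, and identify the truth values with $1$ and $2$. Let $\delta=2$, $L=(m+1)n$, and $\beta=1$. For $0\le j\le m$, set

$$b_{1,jn+1,1}=b_{1,L+1,jn+n+1}=1\quad\text{and}\quad b_{1,jn+i,jn+i}=1\ \text{ for } 2\le i\le n.$$

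For $1\le i\le n$, set $a_{1,k,jn+i}=1$ unless $j\ge1$ and giving variable $i$ the value $k$ satisfies clause $j$. All other elements are zero.

The nonzero terms in (1) each run through one block of $n$ consecutive indices. Thus only words of length $n$ have nonzero weight, and $f_1(R_{k_n}\cdots R_{k_1})$ is one plus the number of clauses falsified by the assignment $(k_1,\dots,k_n)$. A faithful program therefore exists if and only if the formula is unsatisfiable. □

## 5 Limits of Sound Rule Extraction

We now turn to approximating a model by sound programs.

**Definition 2.** *A fact is* explainable *on $D$ if some rule that is sound for $\mathcal M$ derives it on $D$. A sound program is* optimal *if it derives all explainable facts on every dataset. Optimality of a recursive program for $R_h$ is defined in the same way, for facts with predicate $R_h$.*

Every faithful program is optimal, and every sound program that is not optimal can be strictly improved by adding one sound rule. It matters here that rules have no constants: otherwise, a ground rule listing all of $D$ would explain any prediction of a regular model.

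By padding, preservation under homomorphisms, and Proposition 1, sound recursive programs derive only explainable facts. An optimal program, recursive or not, thus derives exactly the explainable facts.

### 5.1 Characterisation of Explainable Facts

**Theorem 3.** *Let $\mathcal M$ be a Neural-LP model with parameters of arbitrary sign, and let $h\in\{1,\dots,\delta\}$.*

1. *There is a finite set $\mathcal H$ of pointed datasets, computable from $\mathcal M$, such that $R_h(a,b)$ is explainable on $D$ if and only if $(D,a,b)$ maps to no member of $\mathcal H$.*
2. *For fixed $\mathcal M$ and $h$, deciding explainability is in P or coNP-complete.*
3. *One can decide whether $\mathcal M$ has an optimal program, and compute one if so. One can also decide whether it has an optimal recursive program for $R_h$.*

*Proof of Claim 1.* Let $\mathcal H$ contain, up to isomorphism, all pointed datasets with at most $\kappa$ constants that map to a rejected structure. This set is computable by Proposition 1 and Claim 2 of Theorem 1. If $(D,a,b)$ maps to a member of $\mathcal H$, then $R_h(a,b)$ is not explainable.

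Conversely, let $(D,a,b)\to X$ with $X$ rejected. Proposition 3 gives $X\to Y\to Y[\mathbf y]$, where $Y$ has at most $\kappa$ elements and $Y[\mathbf y]$ is rejected. The image of $(D,a,b)$ in $Y$ belongs to $\mathcal H$. □

*Proof of Claim 2.* Membership in coNP follows from Claim 1. After discarding redundant members, we may assume that no member of $\mathcal H$ maps to another. For $H\in\mathcal H$, deciding $X\to H$ is polynomially equivalent to the homomorphism problem for $H$ with two singleton unary relations in place of the marks. By (K2), it is in P or NP-complete. If all these problems are in P, then so is explainability.

Otherwise, choose an $H$ with an NP-complete problem. Given $X$, take the disjoint union of $X$ and $H$, identify corresponding marks, and delete elements that occur in no fact. The resulting pointed dataset maps to $H$ if and only if $X$ does. It maps to no other member of $\mathcal H$, since $H$ maps to it. Explainability is thus coNP-hard. □

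*Proof of Claim 3.* The rules of a program with head predicate $R_h$ correspond to a union of conjunctive queries. Both existence questions are therefore decidable by Claim 1 and (K1). If an optimal program exists, enumerate all programs and use the containment test of (K1), for each head predicate, until one is found. □

### 5.2 Models Without an Optimal Program

We say that $\mathcal M$ is *hard for $R_h$* if explainability of facts with predicate $R_h$ is coNP-complete and there is no optimal recursive program for $R_h$. Such a model has no optimal program and, in particular, no faithful one. We can now state our main result, which needs no complexity-theoretic assumption.

**Theorem 4.**

1. *There is a regular Neural-LP model of depth two that is hard for every predicate.*
2. *There is an absolute constant $\delta_0$ with the following property. Let $\mathbf A$ and $\mathbf B$ be any positive tensors of depth $L$, where either $L=3$ and $\delta\ge8$, or $L>3$ and $\delta\ge\delta_0$. For each $h$, there are $\sigma,\eta>0$ such that $(\mathbf A,\mathbf B,\beta)$ is hard for $R_h$ whenever $\sigma\le\beta<\sigma+\eta$.*

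The depth in Claim 1 is the least possible, since regular models of depth one have faithful programs by Theorem 2.

Both proofs represent colourings by identifications of constants. This idea is familiar from lower bounds for querying incomplete databases with negation or inequalities (Vardi 1986; Abiteboul and Duschka 1998). Here, however, the query is a single threshold on walk counts, and in Claim 2 we cannot choose its weights.

We regard a graph $G$ as a set of directed edges. An *encoding* assigns to $G$ a dataset $D_G$ as follows. Its constants are those of a fixed dataset $F$, including $a$ and $b$, and copies $v^0,\dots,v^k$ of each vertex $v$, for a fixed $k$. Its facts are those of $F$, together with the instances of fixed lists of fact patterns for each vertex and each edge.

**Proposition 4.** *Suppose that, for some encoding, each graph $G$ is 3-colourable if and only if $(D_G,a,b)$ maps to a structure rejected for $h$. Then $\mathcal M$ is hard for $R_h$.*

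*Proof.* By Proposition 1, $R_h(a,b)$ is explainable on $D_G$ exactly when $G$ is not 3-colourable. Together with Theorem 3, this gives coNP-completeness.

Suppose that an optimal recursive program exists. We simulate its run on $D_G$ by a program over $G$. Introduce a sort for each constant of $F$ and for each copy index $0,\dots,k$. Replace each predicate by one predicate per tuple of sorts, retaining only the arguments whose sort is a copy index. Replace each rule by one rule per assignment of sorts to its variables. The sorted input predicates are defined from the edge relation by the fact patterns. By induction on derivations, the new program derives exactly the sorted versions of the facts derived on $D_G$. Its nullary goal predicate for the sorts $(a,b)$ defines non-3-colourability, contradicting (K3). □

*Proof of Claim 1 of Theorem 4.* Let $\delta=9$, $L=2$, and $\beta=51$. Let all elements of $\mathbf A$ be one, let $b_{h,1,1}=b_{h,2,2}=b_{h,3,3}=1$ for all $h$, and let the other elements of $\mathbf B$ be zero. The score is then the number of walks of length two from $a$ to $b$. Writing

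$$I(e)=\{R\mid R(a,e)\text{ holds}\}\quad\text{and}\quad O(e)=\{R\mid R(e,b)\text{ holds}\},$$

each element $e$ contributes $|I(e)|\cdot|O(e)|$ to the score.

Name the predicates $S,S',C,N_1,N_2,N_3,P_1,P_2,P_3$, and let $J_i=\{C,P_i\}\cup\{N_j\mid j\ne i\}$. Dataset $F$ consists of

$$S(a,a),\quad S'(a,a),\quad S(a,b),\quad S(b,b),$$

and the facts $R(a,c_i)$ and $R(c_i,b)$ for all $i\in\{1,2,3\}$ and $R\in J_i$. Its elements $a,b,c_1,c_2,c_3$ contribute $2,1,16,16,16$, so its score is $51$.

Let $\mu$ be a homomorphism from $(F,a,b)$ to a structure $X$. The image of a single element contributes at least as much as that element. If several elements have the same image, this image contributes strictly more than their total:

- for $a$ and $b$, both $I$ and $O$ contain $S$ and $S'$, and $4>3$;
- for two of the $c_i$, the contribution is at least $6^2>32$;
- for all three $c_i$, it is at least $7^2>48$; and
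- for a group with both marks and some $c_i$, the two parts use disjoint sets of predicates, so the contribution includes those of both parts and a positive cross term.

If $X$ is rejected, it follows that $\mu$ is injective on $F$, that the five images have the same sets $I$ and $O$ as in $F$, and that no other element contributes.

Let $D_G$ extend $F$ with the following facts, where $i$ ranges over $\{1,2,3\}$:

$$\begin{aligned}
&C(a,v^0),\ C(v^0,b),\ S(a,v^i),\ S(v^i,b) &&\text{for each vertex } v,\\
&N_i(u^i,u^0),\ N_i(v^0,u^i) &&\text{for each edge } (u,v).
\end{aligned}$$

Suppose that $\mu$ maps $(D_G,a,b)$ to a rejected structure. By the above, $\mu(v^0)=\mu(c_i)$ for a unique $i$, which we take as the colour of $v$. Likewise, $\mu(v^1)$, $\mu(v^2)$, and $\mu(v^3)$ are marks. Consider an edge $(u,v)$ where $u$ has colour $i$. Since $N_i\notin J_i=I(\mu(u^0))$, we have $\mu(u^i)\ne\mu(a)$, and so $\mu(u^i)=\mu(b)$. Hence $N_i\in O(\mu(v^0))$, and $v$ does not have colour $i$.

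Conversely, take a proper colouring. Map $v^0$ to $c_i$ if $v$ has colour $i$. For $i\in\{1,2,3\}$, map $v^i$ to $b$ if $v$ has colour $i$, and to $a$ otherwise. Each fact is mapped to a fact of $F$ or to one of the form $N_i(b,c_j)$ or $N_i(c_j,a)$. The latter facts change no set $I$ or $O$. The image thus has score $51$ and is rejected, so Proposition 4 applies. □

*Proof of Claim 2 of Theorem 4.* Fix $h$. All words have nonnegative weight, and all words of length three have positive weight. Let $\eta$ be the least weight of a word of length three.

*Choice of predicates.* We first find linearly ordered sets $U_1,U_2,U_3$ of eight predicates each such that $f(RR'R'')$ is nondecreasing in each argument on $U_1\times U_2\times U_3$. The sets may overlap. For $L=3$, equation (1) makes this weight a positive constant times one positive factor per position, so it suffices to sort by these factors. For $L>3$, break ties between weights arbitrarily and apply (K4) with $n=8$, which determines $\delta_0$.

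We name the predicates as follows.

- $S$ is the least element of $U_1$, and $P_1,P_2,P_3$ are three other elements.
- $V$ is the least element of $U_3$, and $Q_1,Q_2,Q_3$ are three other elements.
- $N$ is the least element of $U_2$, and $E$ is the second least. The other six are $E_{ij}$ for distinct $i,j\in\{1,2,3\}$. We also write $E_{ii}=E$.

*The dataset $F$.* For all $i,j\in\{1,2,3\}$, let $F$ contain

$$S(a,c_i),\quad P_i(a,c_i),\quad E_{ij}(c_i,d_j),\quad V(d_j,b),\quad Q_j(d_j,b),$$

as well as $N(c_i,d_j)$ if $i\ne j$. All walks from $a$ to $b$ have length three. Let $W$ be the set of their labels. The only repeated labels are $SEV$ (three walks), $SNV$ (six walks), and each $SNQ_j$ and $P_rNV$ (two walks). The score of $(F,a,b)$ is therefore

$$\sigma=\sum_{w\in W}f(w)+2f(SEV)+5f(SNV)+\sum_{j}f(SNQ_j)+\sum_{r}f(P_rNV). \tag{5}$$

Fix a threshold $\beta$ with $\sigma\le\beta<\sigma+\eta$.

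*Merging raises the score.* Let $\mu$ map $(F,a,b)$ to a structure $X$, and suppose that $\mu(c_i)=\mu(c_k)$ with $i\ne k$. Structure $X$ has a walk from its first to its second mark for each label in $W$. It also has one for each of the following eleven labels.

- **(i)** The three labels $P_iE_{kj}Q_j$ for $j\in\{1,2,3\}$. The $j$-th has weight at least $f(SNQ_j)$.
- **(ii)** The seven labels $P_kE_{ij}Q_j$ for $j\in\{1,2,3\}$, $P_iE_{kj}V$ for $j\ne k$, and $P_kE_{ij}V$ for $j\ne i$. Each has weight at least $f(SEV)\ge f(SNV)$.
- **(iii)** The label $P_iNQ_i$, which has weight at least $\eta$.

These labels are pairwise distinct. They lie outside $W$ because $E_{ij}\ne E_{kj}$, because a predicate $E_{rj}$ with $r\ne j$ occurs in the middle position only on walks through $c_r$, and because $F$ does not contain $N(c_i,d_i)$. The labels in (i) and (ii) cover the second, third, and fourth terms of (5).

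It remains to cover the last term. If $\mu$ is injective on $d_1,d_2,d_3$, then the two walks with each label $P_rNV$ have distinct images, which suffices. Otherwise, fix two distinct indices whose elements $d_j$ and $d_l$ are merged. For each $r\in\{1,2,3\}$, order these two indices so that $j\ne r$. Then $X$ has a walk labelled $P_rE_{rj}Q_l$, of weight at least $f(P_rNV)$. This label lies outside $W$ because $E_{rj}\neq E_{rl}$. It also differs from those in (i)–(iii), none of which begins with $P_rE_{rj}$ for $j\ne r$.

In both cases, $\mathrm{sc}(X)\ge\sigma+\eta>\beta$. The construction is symmetric under reversal of walks, so the same bound holds whenever $\mu$ merges two of the $d_j$.

Hence, if $X$ is rejected, $\mu$ is injective on $c_1,c_2,c_3$ and on $d_1,d_2,d_3$. The walks from $a$ to $b$ in $F$ then have distinct images, of total weight $\sigma$. As $\beta<\sigma+\eta$, these images are the only walks of length three from $\mu(a)$ to $\mu(b)$ in $X$.

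*The encoding.* Let $D_G$ extend $F$ with

$$\begin{aligned}
&S(a,v^0),\ E(v^0,v^1),\ V(v^1,b) &&\text{for each vertex } v,\\
&N(u^0,v^1) &&\text{for each edge } (u,v).
\end{aligned}$$

Given a proper colouring, mapping $(v^0,v^1)$ to $(c_i,d_i)$ for each $v$ of colour $i$ yields a homomorphism to $(F,a,b)$. This structure is rejected since $\sigma\le\beta$.

Conversely, let $\mu$ map $(D_G,a,b)$ to a rejected structure. The image of the walk labelled $SEV$ through $v^0$ and $v^1$ must be the image of a walk in $F$. Thus $(\mu(v^0),\mu(v^1))=(\mu(c_i),\mu(d_i))$ for a unique $i$, which we take as the colour of $v$. For an edge $(u,v)$, the same reasoning applies to the walk labelled $SNV$ through $u^0$ and $v^1$. It gives $(\mu(u^0),\mu(v^1))=(\mu(c_i),\mu(d_j))$ with $i\ne j$. The colouring is thus proper, and Proposition 4 applies. □

Intuitively, $F$ uses up all the weight that the threshold allows, and merging its elements costs more than it saves. The remaining constants can avoid triggering a prediction only by folding onto $F$, which amounts to colouring the graph.

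There are only finitely many inequivalent rules with a given number of variables. For a hard model, therefore, no bound on the number of variables suffices to explain all explainable facts. This contrasts with rules that use inequalities, for which Wang et al. (2024) obtain a single finite program for each DRUM model.

Claim 2 covers any tensors produced by softmax in the experimental setting of Tena Cucala, Cuenca Grau, and Motik (2022), which uses depth three and between 9 and 219 predicates. The interval it provides may be narrow, and we do not claim that it contains the threshold selected by validation. Some restriction on the threshold is necessary: by Theorem 2, a faithful program exists for all sufficiently small $\beta\ge0$.

## 6 Conclusion and Future Work

We have shown that approximating Neural-LP by Datalog is asymmetric. A least complete program always exists. An optimal sound program may not, even with recursion, and this happens at some thresholds for all positive tensors of depth three over at least eight predicates. Nevertheless, for weights of any sign, one can decide whether a faithful or an optimal program exists and extract it when it does.

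Our procedures for arbitrary signs establish decidability only, and their exact complexity remains open. Another question is whether they extend to models that also traverse facts backwards, as DRUM does. There, attaching one path can create segments of several types, so the arguments of Section 3 do not apply directly.

## References

Abiteboul, S., and Duschka, O. M. 1998. Complexity of answering queries using materialized views. In *Proc. PODS*.

Bienvenu, M.; ten Cate, B.; Lutz, C.; and Wolter, F. 2014. Ontology-based data access: A study through disjunctive Datalog, CSP, and MMSNP. *ACM Trans. Database Syst.* 39(4):33.

Bulatov, A. A. 2017. A dichotomy theorem for nonuniform CSPs. In *Proc. FOCS*.

Dawar, A. 1998. A restricted second order logic for finite structures. *Information and Computation* 143(2):154–174.

Feier, C.; Kuusisto, A.; and Lutz, C. 2019. Rewritability in monadic disjunctive Datalog, MMSNP, and expressive description logics. *Logical Methods in Computer Science* 15(2):15.

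Fishburn, P. C., and Graham, R. L. 1993. Lexicographic Ramsey numbers. *J. Combin. Theory Ser. A* 62(2):280–298.

Lombardy, S., and Sakarovitch, J. 2008. The universal automaton. In *Logic and Automata: History and Perspectives*. Amsterdam University Press.

Morris, M.; Tena Cucala, D. J.; and Cuenca Grau, B. 2025. Logical expressivity and explanations for monotonic GNNs with scoring functions. arXiv:2508.14091.

Rossman, B. 2008. Homomorphism preservation theorems. *J. ACM* 55(3):15.

ten Cate, B.; Dalmau, V.; Kolaitis, P. G.; and Wu, W.-L. 2024. When do homomorphism counts help in query algorithms? In *Proc. ICDT*.

Tena Cucala, D. J.; Cuenca Grau, B.; and Motik, B. 2022. Faithful approaches to rule learning. In *Proc. KR*.

Tena Cucala, D. J.; Cuenca Grau, B.; Motik, B.; and Kostylev, E. V. 2023. On the correspondence between monotonic max-sum GNNs and Datalog. In *Proc. KR*.

Vardi, M. Y. 1986. Querying logical databases. *J. Comput. Syst. Sci.* 33(2):142–160.

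Wang, X.; Tena Cucala, D. J.; Cuenca Grau, B.; and Horrocks, I. 2024. Faithful rule extraction for differentiable rule learning models. In *Proc. ICLR*.

Yang, F.; Yang, Z.; and Cohen, W. W. 2017. Differentiable learning of logical rules for knowledge base reasoning. In *Proc. NeurIPS*.

Zhuk, D. 2020. A proof of the CSP dichotomy conjecture. *J. ACM* 67(5):30.
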